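\documentclass[12pt]{article}
\usepackage{amsmath,amssymb}
\newcommand{\U}{\:\:{\sf Until}\:\:}
\newcommand{\X}{{\sf Nexttime}\:}
\newcommand{\syn}{\mathit{syndist}}
\newcommand{\sem}{\mathit{semdist}}
\newcommand{\simval}{\mathit{simval}}
\newcommand{\dens}{\mathit{dens}}
\newcommand{\cube}{\mathit{cube}}
\newcommand{\true}{\mathit{true}}
\newcommand{\Last}{\mathit{Last}}
\newcommand{\Z}{\mathbb{Z}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\stmt}[1]{\medskip\noindent #1:}
\newcommand{\pf}{\medskip\noindent{\bf Proof:} }
\begin{document}
\title{Exact Rewriting of Temporal Similarity Queries is Undecidable,
and so is Monotone $AC^0$ for Regular Languages}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Under the infinite norm, a finite real valued sequence has two kinds of distance
from a temporal formula. The syntactic distance is computed from sub-formulas
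by $\min$, $\max$ and $1-x$. The semantic distance depends only on the language
of the formula. The paper asks when a query can be rewritten so that the first
gives the second. It constructs an effective family of formulas, each of which
is in one of two cases. Either the formula has an exact rewriting in temporal
logic, or, for every fixed $h$ and all large $n$, depth $h$ circuits over $\min$,
$\max$ and $1-x$ need size $2^{n^{\Omega(1/h^2)}}$ to approximate its semantic
distance with error below $1/4$ on sequences of length $n$. It is undecidable
which case holds. Hence exact rewriting is undecidable for every extension of
temporal logic that is evaluated by such circuits of bounded depth and
polynomial size. Two results on Boolean circuits follow. There is a monotone
star-free language that needs exponential size monotone circuits at every fixed
depth. Membership of a regular language in monotone $AC^0$ is undecidable,
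although membership in $AC^0$ is known to be decidable.
\end{abstract}

\section{Introduction}

Similarity based retrieval ranks the sequences of a database by how nearly they
satisfy a query. For queries in Temporal Logic (TL), Sistla \cite{Si05} proposed
two ways of doing this. The syntactic distance is defined by induction on the
formula. It is cheap to compute, but it may differ on equivalent formulas. The
semantic distances are defined from the language of the formula, and are
computed through automata of exponential or larger size. We consider the
infinite norm throughout. For this norm the same choice reappeared in the
monitoring of real valued signals, as the choice between the robustness estimate
and the robustness degree \cite{FP09}.

The disagreement between the two measures is often only a matter of wording.
Let $P$ say that a price is high. Consider the query ``$P$ is false initially,
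and at some time $P$ is false and is true at the next time''. On a sequence whose
states satisfy $P$ to the degrees $0,\frac12,1$, the syntactic distance is
$\frac12$. The semantic distance is $0$, since the first and last states already
guarantee the query. The equivalent query ``$P$ is false initially and is true
later'' has a syntactic distance equal to the semantic distance on every
sequence. We call such a formula an {\it exact rewriting}. Every propositional
formula has one, namely the disjunction of its prime implicants. One would like
a query compiler that finds an exact rewriting of a temporal query, or reports
that there is none. If TL is too weak a target, one might add past operators,
metric operators, or quantifiers and arithmetic on positions.

We show that there is no such compiler for any of these targets. On sequences of
length $n$, each of them evaluates a query by a circuit over $\min$, $\max$ and
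$1-x$, of bounded depth and polynomial size. From a finite set $\tau$ of Wang
tiles we construct a formula $f_\tau$ with the following properties
(Theorem 6.1).
\begin{itemize}
\item If $\tau$ does not tile the plane, then $f_\tau$ has an exact rewriting in
TL.
\item If $\tau$ tiles the plane, then for every $h$ and all large $n$, every such
circuit of depth $h$ that approximates the semantic distance of $f_\tau$ with
error below $\frac14$ has size more than $2^{n^{1/(60h^2)}}$.
\end{itemize}
The circuit may depend arbitrarily on $n$, so one reduction covers all the
targets at once.

The languages of these formulas are monotone, and the result is at bottom one
about monotone Boolean circuits. Okol'nishnikova \cite{Ok82} and Ajtai and
Gurevich \cite{AG87} showed that some monotone functions in $AC^0$ are not in
monotone $AC^0$, i.e., have no monotone circuits of bounded depth and polynomial
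size. We show that a regular language has this property, with an exponential
lower bound (Corollary 5.5). The regular languages in $AC^0$ have a decidable
characterization \cite{BCST92}. We show that those in monotone $AC^0$ have none
(Corollary 6.3).

The closest earlier result is due to Kuperberg \cite{Ku23}. He proved that
definability of a regular language in positive first order logic, with only the
order on positions, is undecidable. We use his idea of letters that superimpose
two symbols. His inexpressibility proofs are by Ehrenfeucht--Fra\"{\i}ss\'e
games and do not apply to circuits; his separating language is in fact in
monotone $AC^0$. Our main technical step is a circuit lower bound. It cannot come
from a reduction from parity, since our languages are in $AC^0$.

Section \ref{def-sec} defines the distances and relates them to monotone
circuits. Section \ref{track-sec} introduces the queries that we use. Section
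\ref{rew-sec} constructs exact rewritings, and section \ref{low-sec} proves the
lower bound. Section \ref{und-sec} combines the two. Earlier work is discussed
in section \ref{rel-sec}, and the scope of the results in section
\ref{conc-sec}.

\section{Definitions and Notation}
\label{def-sec}

Let ${\cal P}$ be a finite set of atomic propositions. A {\it letter} is a subset
of ${\cal P}$, and a {\it word} is a non-empty finite sequence
$w=(w_0,\ldots,w_{n-1})$ of letters. TL formulas are built from ${\cal P}$,
$\true$ and $\mathit{false}$ using $\wedge,\vee,\neg$, {\sf Nexttime} and
{\sf Until}. They have the usual meaning on words, with $\X g$ false at the last
position. We write $\Last$ for $\neg\X\true$. We let $L(f)$ be the set of words
that satisfy $f$, and $L_n(f)$ the set of those of length $n$. Every $L(f)$ is a
star-free regular language, and an automaton for it can be computed from $f$.

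A language is {\it monotone} if it is closed under adding propositions to
letters. A formula is {\it positive} if it is built from ${\cal P}$, $\true$,
$\mathit{false}$ and $\Last$ using only $\wedge,\vee$, {\sf Nexttime} and
{\sf Until}.

A database sequence $d=(d_0,\ldots,d_{n-1})$ is given by arbitrary values
$\simval(d_i,P)\in[0,1]$. We let $d[i]$ be its suffix starting at $d_i$. At
position $i$, the {\it cost} of the literal $P$ is $1-\simval(d_i,P)$, and that
of $\neg P$ is $\simval(d_i,P)$. The syntactic distance $\syn(d,f)$ is defined as
follows.
\begin{itemize}
\item It is $0$ for $\true$, $1$ for $\mathit{false}$, and $1-\simval(d_0,P)$ for
$P$.
\item The connectives $\wedge,\vee,\neg$ act as $\max$, $\min$ and
$x\mapsto 1-x$.
\item $\syn(d,\X g)$ is $\syn(d[1],g)$ if $n>1$, and is $1$ otherwise.
\item $\syn(d,g\U g')$ is the minimum over $j<n$ of
\[\max\{\syn(d[j],g'),\ \max_{i<j}\syn(d[i],g)\}.\]
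\end{itemize}
Here and in the next definition, an empty maximum is $0$ and an empty minimum
is $1$.

An {\it implicant} of $L_n(f)$ is a consistent set of literals, each attached to
a position, such that every word of length $n$ satisfying them is in $L(f)$. The
semantic distance $\sem(d,f)$ is the minimum, over all implicants, of the largest
cost of a literal in the implicant. Clearly the minimal implicants suffice.

These are the measures $\syn$ and $\sem_2$ of \cite{Si05} for the norm
$F_\infty$, where a wild card stands for either literal of a proposition and the
value $\infty$ is replaced by $1$. If $P$ is read as the predicate
$\simval(d_i,P)\geq\frac12$, then $\frac12-\syn$ and $\frac12-\sem$ are the
robustness estimate and the robustness degree of \cite{FP09}, truncated to
$[-\frac12,\frac12]$. A formula $g$ over ${\cal P}$ is an {\it exact rewriting}
of $f$ if $\syn(d,g)=\sem(d,f)$ for every $d$.

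A {\it min-max circuit} for length $n$ has as inputs the values $\simval(d_i,P)$
and constants from $[0,1]$. Its gates are $x\mapsto1-x$, and $\min$ and $\max$ of
unbounded fan-in. Its size is the number of gates and inputs. Its depth is the
largest number of $\min$ and $\max$ gates on a path. For fixed $g$, the
definition of $\syn(d,g)$ is a min-max circuit of bounded depth and size
$O(n^2)$. A {\it monotone circuit} has as inputs the Boolean variables
``$P\in w_i$'' and constants, and has AND and OR gates of unbounded fan-in.

\stmt{LEMMA 2.1} Let $L(f)$ be monotone.
\begin{enumerate}
\item Every positive formula equivalent to $f$ is an exact rewriting of $f$.
\item Suppose that a min-max circuit of depth $h$ and size $s$ differs from
$\sem(d,f)$ by less than $\frac14$ for every $d$ of length $n$. Then $L_n(f)$ has
a monotone circuit of depth $h$ and size at most $2s$.
\end{enumerate}

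\pf By monotonicity, the positive literals of an implicant form an implicant.
Hence a word $w$ is in $L(f)$ iff some implicant has all its positive literals
true in $w$, and this implicant can be taken to have no negative literals.

For part 1, let $g$ be the positive formula and fix $0\leq\theta<1$. Let $w_i$
consist of the propositions of cost at most $\theta$ at $i$. By induction on
positive formulas, $\syn(d,g)\leq\theta$ iff $w\in L(g)$. By the above remark,
$\sem(d,f)\leq\theta$ iff $w\in L(f)$. Since $\theta$ is arbitrary, the two
distances are equal.

For part 2, given $w$, let $\simval(d_i,P)$ be $\frac12$ if $P\in w_i$ and $0$
otherwise. Then $\sem(d,f)$ is at most $\frac12$ if $w\in L(f)$, and is $1$
otherwise. Push the gates $1-x$ to the inputs, which at most doubles the size.
Now read each value as true iff it is less than $\frac34$. Then $\min$ becomes
OR and $\max$ becomes AND. The value $1-\simval(d_i,P)$ becomes the variable
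``$P\in w_i$'', and $\simval(d_i,P)$ becomes the constant true. The resulting
circuit computes $L_n(f)$. $\Box$

\medskip
The measure $\sem_1$ of \cite{Si05} admits only implicants that fix every
proposition at every position. Completing an implicant by the cheaper literals
shows that $\sem_1$ is the maximum of $\sem$ and the syntactic distance of
``always $\bigwedge_P(P\vee\neg P)$''. So an exact rewriting for $\sem$ gives one
for $\sem_1$. The proof of part 2 applies to $\sem_1$ unchanged. Thus Theorem 6.1
and Corollary 6.2 below hold for $\sem_1$ also.

\section{Track Queries}
\label{track-sec}

A {\it track system} $\Sigma$ consists of a finite set $\Gamma$ of symbols, two
colorings $in,out:\Gamma\rightarrow\Z_3$, and two relations
$H,V\subseteq\Gamma\times\Gamma$, subject to the following conditions.
\begin{itemize}
\item If $(s,s')\in H$ then $out(s)=in(s')$.
\item If $(s,s')\in V$ then $in(s')=in(s)+1$ and $out(s')=out(s)+1$.
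\end{itemize}
A {\it track} is a sequence of symbols in which consecutive symbols are related
by $H$. A {\it patch} is a rectangular array whose rows are tracks, and in which
each symbol is related by $V$ to the symbol above it.

We take $\Gamma$ as the set of atomic propositions. A letter is {\it legal} if it
has at most one element, or is $\{s,s'\}$ with $(s,s')\in V$. In the second case
$s$ is its lower symbol and $s'$ its upper symbol; the colors make this
unambiguous. A word is legal if all its letters are. A {\it full track} of $w$ is
a track $(s_0,\ldots,s_{n-1})$ with $s_i\in w_i$ for all $i$. Define
\[ L_\Sigma=\{w:\ w \mbox{ is not legal, or $w$ has a full track}\}. \]
A superset of an illegal letter is illegal, so $L_\Sigma$ is monotone.

A {\it two-track graph} is a layered graph of the following kind. Each layer has
at most two nodes, a lower one and an upper one; a single node counts as lower.
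The edges between two consecutive layers, which we call a {\it step}, form a
matching. A step is {\it single} or {\it double} if it has one or two edges, and
a double step joins lower to lower and upper to upper. A sequence of double
steps consists of two disjoint paths. Hence a two-track graph with at least two
layers has a path through all its layers iff the following holds.
\begin{quote}
$(*)$ No step is empty. Further, whenever two single steps have only double steps
between them, the node entered by the first and the node left by the second are
both lower or both upper.
\end{quote}

\stmt{LEMMA 3.1} The following hold for every track system $\Sigma$.
\begin{enumerate}
\item The letters of a legal word, with edges given by $H$, form a two-track
graph.
\item A formula $f_\Sigma$ with $L(f_\Sigma)=L_\Sigma$ can be computed from
$\Sigma$.
\item $L_\Sigma$ has Boolean circuits with negations, of depth three and
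polynomial size.
\end{enumerate}

\pf The two symbols of a legal letter differ in both colors, so each step is a
matching. In a double step, the out-colors $\{c,c+1\}$ of the first letter are
the in-colors $\{c',c'+1\}$ of the second. In $\Z_3$ this forces $c=c'$. This
proves part 1.

For part 2, let $\mathit{Bad}$ be a positive propositional formula saying that
the current letter is illegal. The following properties of the step from the
current position to the next depend only on two letters, and so are expressible
in TL; we take them to be false at the last position. $\mathit{None}$ and
$\mathit{Two}$ say that the step is empty and double, respectively. For
$x\in\{\mbox{lower},\mbox{upper}\}$, $\mathit{In}_x$ and $\mathit{Out}_x$ say
that the step is single and its edge enters, respectively leaves, a node of kind
$x$. Put
\[ \mathit{Cut}=\mathit{None}\vee\bigvee_{x\neq y}
\bigl(\mathit{In}_x\wedge\X(\mathit{Two}\U\mathit{Out}_y)\bigr). \]
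By $(*)$ we can take
\[ f_\Sigma=(\true\U\mathit{Bad})\vee
\Bigl(\bigl(\bigvee_{s\in\Gamma}s\bigr)\wedge\neg(\true\U\mathit{Cut})\Bigr). \]

For part 3, let $n\geq2$. There are $O(n^2)$ possible violations of $(*)$. Each
is a conjunction of conditions on a bounded number of variables. So ``this
violation is absent, or some letter is illegal'' has a disjunctive normal form
of size $O(n)$. Take the conjunction over all violations. $\Box$

\medskip
We consider two kinds of track systems. A system is {\it bounded} if, for some
$N$, it has no patch with $N$ rows and $N$ columns.

For the second kind we use nine symbols $\langle c,c'\rangle$, with
$c,c'\in\Z_3$, called {\it joints}. The joint $\langle c,c'\rangle$ has in-color
$c$ and out-color $c'$, and is related by $V$ to $\langle c+1,c'+1\rangle$.
Integers inside a joint are read modulo $3$. A system is {\it tall} if it
contains the joints and has the following property. For all $q\geq1$ and
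$q'\geq q$ there is a patch with $q'$ columns and rows
$\rho_0,\ldots,\rho_{q-1}$, listed from the bottom, such that
$\langle c,y\rangle\,\rho_y\,\langle y,c'\rangle$ is a track for all $y,c,c'$.

The simplest tall system, denoted $\Sigma_0$, has only the nine joints, and its
relation $H$ contains all pairs with $out(s)=in(s')$. Its row $\rho_y$ repeats
the symbol $\langle y,y\rangle$.

\section{Exact Rewritings}
\label{rew-sec}

In this section we show that $f_\Sigma$ has an exact rewriting when $\Sigma$ is
bounded. We first show that positive formulas can compose order preserving maps
of a finite chain.

\stmt{LEMMA 4.1} Let ${\cal W}$ be a set of words and let $m\geq0$. Suppose that
each position $i$ of each $w\in{\cal W}$ is assigned a non-decreasing map $g_i$
from $\{0,\ldots,m\}$ to itself, and that the map at the last position is
constant. Suppose also that, for all $x,y$, there is a positive formula $E_{x,y}$
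that holds at position $i$ of $w\in{\cal W}$ iff $g_i(x)\geq y$. Define $x_i$
backwards by $x_i=g_i(x_{i+1})$, starting with the constant at the last position.
Then, for every $y$, there is a positive formula $[x\geq y]$ that holds at
position $i$ of $w\in{\cal W}$ iff $x_i\geq y$.

\pf We use induction on $m$; the case $m=0$ is trivial. Consider the maps
$\min\{m-1,g_i\}$ on $\{0,\ldots,m-1\}$, and the maps $\max\{1,g_i\}$ on
$\{1,\ldots,m\}$. Both families satisfy the hypothesis on a shorter chain. Let
$x_i^-$ and $x_i^+$ be the sequences that they define. By induction there are
positive formulas $[x^-\geq y]$ and $[x^+\geq y]$. Since the maps are
non-decreasing, $x_i^-\leq x_i\leq x_i^+$.

Put $a_i=g_i(x^-_{i+1})$ and $b_i=g_i(x^+_{i+1})$; at the last position both are
the constant. Then
\[ a_i\leq x_i\leq b_i,\qquad x_i^-=\min\{m-1,a_i\},\qquad x_i^+=\max\{1,b_i\}. \]
The condition $a_i\geq y$ is expressed by the positive formula
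\[ [a\geq y]=E_{0,y}\vee\bigvee_{t\leq m}(E_{t,y}\wedge\X[x^-\geq t]), \]
and $[b\geq y]$ is obtained in the same way from $x^+$. Let
\[ \mathit{High}=[b\geq1]\U[a\geq m]. \]
We claim that $x_i=x_i^+$ if $\mathit{High}$ holds at $i$, and $x_i=x_i^-$
otherwise. We prove this for decreasing $i$.
\begin{itemize}
\item If $a_i=m$, then $\mathit{High}$ holds and $x_i=x_i^+=m$.
\item If $b_i=0$, then $\mathit{High}$ fails and $x_i=x_i^-=0$.
\item Otherwise $x_i^-=a_i$ and $x_i^+=b_i$. At the last position these both
equal $x_i$. At any other position, $\mathit{High}$ holds at $i$ iff it holds at
$i+1$, and we apply $g_i$ to the claim for $i+1$.
\end{itemize}
Hence we can take $[x\geq y]=[x^-\geq y]\vee(\mathit{High}\wedge[x^+\geq y])$.
$\Box$

\stmt{THEOREM 4.2} If $\Sigma$ is bounded, then $f_\Sigma$ is equivalent to a
positive formula, and hence has an exact rewriting.

\pf Assume that there is no $N\times N$ patch. For a track $u$ of length $N$, let
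its {\it level} $\lambda(u)\in\{1,\ldots,N\}$ be the largest number of rows in a
patch whose top row is $u$.

Let $w$ be a legal word of length $n>N$. We define its {\it window graph}. Layer
$i$, for $0\leq i\leq n-N$, consists of the tracks of length $N$ that occur in
$w$ starting at position $i$. Each track of length $N+1$ occurring at $i$ is an
edge, from its prefix in layer $i$ to its suffix in layer $i+1$. Paths through
all the layers correspond to full tracks of $w$.

By Lemma 3.1, two distinct tracks occurring on the same interval differ at every
position, and one of them uses the lower symbol throughout. Thus the window graph
is a two-track graph. In a layer with two nodes, the upper node can be placed on
top of any patch whose top row is the lower node. So the upper node has the
larger level.

A {\it selection} chooses one edge from each step. It is {\it rising} if, in each
inner layer, the level of the node entered is at most the level of the node left.
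It is {\it falling} if the opposite weak inequality always holds. A path through
all the layers is both rising and falling. Conversely, suppose that there are a
rising selection and a falling selection. We verify $(*)$. No step is empty. If a
single step enters an upper node, then the rising selection stays on upper nodes
through the following double steps, so the next single step leaves an upper
node. If it enters a lower node, we argue in the same way with the falling
selection. Thus $w\in L_\Sigma$ iff selections of both kinds exist.

Now define maps on $\{0,\ldots,N\}$. For $i<n-N$, let $g_i(x)$ be the largest
$\lambda(u)$ over the edges $(u,v)$ leaving layer $i$ with $\lambda(v)\leq x$, or
$0$ if there is no such edge. For $i\geq n-N$, let $g_i$ be the constant $N$. For
$i<n-N$, the value $x_i$ of Lemma 4.1 is then the largest starting level of a
rising selection from layer $i$ onwards, or $0$ if there is none. So a rising
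selection exists iff $x_0\geq1$.

The condition $g_i(x)\geq0$ is $\true$. For $1\leq y\leq N$, the condition
$g_i(x)\geq y$ is expressed by
\[ \bigvee_{j<N}(\X)^j\Last\ \vee\ \bigvee_{s}\ \bigwedge_{j\leq N}(\X)^j s_j, \]
where $s=(s_0,\ldots,s_N)$ ranges over the tracks whose prefix has level at least
$y$ and whose suffix has level at most $x$. Lemma 4.1 now gives a positive
formula $\mathit{Rise}$ that expresses the existence of a rising selection on
legal words of length more than $N$. Replacing $\lambda$ by $N+1-\lambda$ gives a
positive formula $\mathit{Fall}$ for falling selections.

Let $\mathit{Short}$ say that the word has length at most $N$ and has a full
track. It is a finite disjunction of positive formulas. Then $f_\Sigma$ is
equivalent to
\[ (\true\U\mathit{Bad})\vee\mathit{Short}\vee
\bigl((\X)^N\true\wedge\mathit{Rise}\wedge\mathit{Fall}\bigr). \]
The last assertion follows from Lemma 2.1. $\Box$

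\section{A Lower Bound for Monotone Circuits}
\label{low-sec}

In a tall system, a track can pass through rows of arbitrary heights
$a_1,\ldots,a_\ell$, separated by joints. This gives words in $L_\Sigma$. We get
words outside $L_\Sigma$ by superimposing the tracks with heights $b$ and $b+1$,
and removing the start of the upper track and the end of the lower one. Suppose
that $a$ agrees with $b$ up to index $j$ and with $b+1$ afterwards. Then the first
word is contained in the second everywhere except at one joint. We show that a
small monotone circuit of bounded depth cannot locate this joint. The proof
descends from the output gate to an input, keeping an interval of possible
values of $j$. The origins of the method are given in section \ref{rel-sec}.

Let $q$ be the product of the first $r$ primes, and let $z$ be the largest of
these primes. Let $G=\Z_q^\ell$. By the Chinese remainder theorem, each
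coordinate of an element of $G$ is given by $r$ residues, which we call
{\it digits}. There are $\ell r$ digits, each takes at most $z$ values, and
addition in $G$ acts on each digit separately.

For $y\in G$ and a set $R$ of digits, let $\cube(y,R)$ be the set of elements that
agree with $y$ outside $R$. Let $\dens(X;y,R)$ be the fraction of $\cube(y,R)$
that lies in $X$. The {\it density} of $X$ is $|X|/|G|$. A {\it $p$-random} set
contains each candidate independently with probability $p$. For $1\leq j<\ell$,
let $e_j\in G$ have coordinates $1,\ldots,j$ equal to $0$ and the others equal
to $1$.

We use the general hypercontractivity theorem \cite[Chapter 10]{OD14} in the
following form. Let $\Omega$ be a product of finite sets, each of size at most
$z$, with the uniform measure. Let $g=\sum_S g^{=S}$ be the orthogonal
(Efron--Stein) decomposition of a real function on $\Omega$, and let
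$T_\gamma g=\sum_S\gamma^{|S|}g^{=S}$. For $\kappa>2$ and
$\gamma=(\kappa z)^{-1/2}$,
\begin{equation}\label{hyp}
\|T_\gamma g\|_\kappa\leq\|g\|_2,\qquad
\|T_\gamma g\|_2\leq\|g\|_{\kappa/(\kappa-1)}.
\end{equation}

\stmt{LEMMA 5.1} Let $\Omega$ and $\kappa$ be as above, and let $F\subseteq\Omega$
have measure $\alpha\geq2^{-\kappa}$. Let $W$ be a $\theta$-random set of factors,
where $\theta\leq10^{-4}(\kappa z)^{-2}$. Call an assignment to $W$ {\it light} if
less than a fraction $\alpha/2$ of its extensions lie in $F$. With probability at
least $0.99$, at most a fraction $2^{-\kappa}$ of the assignments to $W$ are
light.

\pf Let $\mu$ be the indicator of $F$ divided by $\alpha$, and let $\mu_W$ be its
conditional expectation given the factors in $W$. Then
$\mu_W-1=\sum_{\emptyset\neq S\subseteq W}\mu^{=S}$. Using the two inequalities of
(\ref{hyp}) in turn,
\begin{align*}
\E_W\|\mu_W-1\|_\kappa^2
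&\leq\sum_{S\neq\emptyset}(\theta\kappa z)^{|S|}\|\mu^{=S}\|_2^2
\leq10^{-4}\|T_\gamma\mu\|_2^2\\
&\leq10^{-4}\|\mu\|^2_{\kappa/(\kappa-1)}
=10^{-4}\alpha^{-2/\kappa}\leq4\cdot10^{-4}.
\end{align*}
By Markov's inequality, $\|\mu_W-1\|_\kappa\leq\frac14$ with probability at least
$0.99$. For such $W$, Markov's inequality for $|\mu_W-1|^\kappa$ shows that
$\mu_W<\frac12$ on at most a fraction $2^{-\kappa}$ of the assignments. $\Box$

\medskip
The next lemma says that a typical point of a dense set stays close to the set
when a randomly chosen block of its digits is translated.

\stmt{LEMMA 5.2} Let $Y\subseteq G$ have density at least $2^{-k}$, let
$I_1,\ldots,I_m$ be disjoint sets of digits, and let $0<u\leq1$. Choose
independently a uniform $y\in Y$, a $u$-random set $T$ of digits, and a pair
$(i,v)$. Assume that $i$ is uniform in $\{1,\ldots,m\}$ and that $v\in G$ is zero
outside $I_i$. Then
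\[ \Pr[\dens(Y;y+v,T)<2^{-k-7}]\leq2^{-7}+\sqrt{2k/(um)}. \]

\pf For a set $S$ of digits, let $y_S$ be the restriction of $y$ to $S$. Let
$D(S)$ be the relative entropy, in natural units, of the law of $y_S$ with
respect to the uniform law. Then $0\leq D(S)\leq k$. For a digit $c$ put
\[ \Delta_c(S)=D(S\cup\{c\})-D(S-\{c\}). \]
This is the logarithm of the number of values of $c$, minus the conditional
entropy of $y_c$ given $y_{S-\{c\}}$. So $\Delta_c(S)$ is non-negative and is
non-decreasing in $S$. Removing the digits of $I_i$ one at a time, and summing
over $i$, we get
\begin{equation}\label{blocks}
\sum_{i=1}^m\bigl(D(S)-D(S-I_i)\bigr)\leq\sum_c\Delta_c(S).
\end{equation}
Let $S_t$ be a $t$-random set and let $\Phi(t)=\E D(S_t)$. Then
$\Phi'(t)=\E\sum_c\Delta_c(S_t)$, which is non-decreasing in $t$. Hence
\[ u\,\Phi'(1-u)\leq\Phi(1)-\Phi(1-u)\leq k. \]
From now on let $S$ be the complement of $T$; it is $(1-u)$-random. Put
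$\delta=D(S)-D(S-I_i)$. By (\ref{blocks}), $\E\delta\leq k/(um)$.

Fix $T,i,v$. Let $\nu$ be the law obtained from that of $y_S$ by replacing the
digits in $S\cap I_i$ with independent uniform ones. The relative entropy of the
law of $y_S$ with respect to $\nu$ is $\delta$. By Pinsker's inequality, their
total variation distance is at most $\sqrt{\delta/2}$. Translation by $v$
preserves $\nu$. So the laws of $y_S$ and $(y+v)_S$ are within $\sqrt{2\delta}$
of each other.

The value $\dens(Y;y,T)$ depends only on $y_S$. The cubes on which it is less
than $2^{-k-7}$ contain at most $2^{-k-7}|G|\leq2^{-7}|Y|$ points of $Y$. Thus,
for the fixed $T,i,v$, the probability in the lemma is at most
$2^{-7}+\sqrt{2\delta}$. Now average, using the concavity of the square root.
$\Box$

\medskip
Let $X,Y\subseteq G$, let $\sigma\in\{1,-1\}$, and let
$J\subseteq\{1,\ldots,\ell-1\}$ be a non-empty interval. We say that $Y$
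{\it approaches $X$ with parameters $(\sigma,p,k,J)$} if $Y$ has density at least
$2^{-k}$, and every $y\in Y$ satisfies
\[ \Pr[\dens(X;y+\sigma e_j,R)\geq2^{-k}]\geq\tfrac12. \]
Here $j$ is uniform in $J$, and $R$ is an independent $p$-random set of digits.
The property is preserved when $k$ is increased. It also passes to any subset of
$Y$ that has the required density. The following lemma reverses its direction.

\stmt{LEMMA 5.3} Suppose that $Y$ approaches $X$ with parameters $(\sigma,p,k,J)$,
where $k\geq\max\{7,z\}$ and $p>0$. Let $4\cdot10^4k^4p\leq p'\leq1$, and let
$m\geq2\cdot10^4k/p'$ be a divisor of $|J|$. Then there are $X'\subseteq X$ and an
interval $J'\subseteq J$ with $|J'|=|J|/m$, such that $X'$ approaches $Y$ with
parameters $(-\sigma,p',3k,J')$.

\pf Divide $J$ into $m$ intervals of equal length, called pieces. Consider the
following experiment.
\begin{itemize}
\item Choose independently a uniform $y\in Y$, a uniform $j\in J$ and a
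$p$-random set $R$. Let $A$ be the event $\dens(X;y+\sigma e_j,R)\geq2^{-k}$. By
hypothesis $\Pr[A]\geq\frac12$.
\item If $A$ holds, choose $x$ uniformly in $X\cap\cube(y+\sigma e_j,R)$.
\item Let $J'$ be the piece containing $j$. With fresh randomness, choose a
uniform $j'\in J'$ and a $p'$-random set $Q$.
\end{itemize}
We first show that
\begin{equation}\label{fail}
\Pr[A\mbox{ and }\dens(Y;x-\sigma e_{j'},Q)<2^{-k-8}]\leq0.04.
\end{equation}
Put $y'=y+\sigma(e_j-e_{j'})$, $T=Q\cup R$, $W=R-Q$ and $\kappa=k+7$. Regard
$F=Y\cap\cube(y',T)$ as a subset of the product of the digits in $T$, and let
$\alpha$ be its measure. These objects are defined whether or not $A$ holds. We
exclude three events.

First, $T$ is $u$-random for some $u\geq p'$, and $e_j-e_{j'}$ is zero outside the
coordinates in $J'$. By Lemma 5.2, the event $\alpha<2^{-\kappa}$ has probability
at most $2^{-7}+0.01$.

Second, condition on $y,j,j',T$ with $\alpha\geq2^{-\kappa}$. This fixes $F$. The
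set $W$ is a $\theta$-random subset of $T$, where
\[ \theta=p(1-p')/u\leq p/p'\leq10^{-4}(\kappa z)^{-2}, \]
because $\kappa z\leq2k^2$. By Lemma 5.1, the event that more than a fraction
$2^{-\kappa}$ of the assignments to $W$ are light has probability at most $0.01$.

Third, condition on $y,j,j',R,Q$ such that $A$ holds and neither of the above
events occurs. The point $x-\sigma e_{j'}$ is uniform on a subset of
$\cube(y',R)$ of relative size at least $2^{-k}$. Since $W\subseteq R$, its
restriction to $W$ is light with probability at most $2^{k-\kappa}=2^{-7}$.

The set $T$ is the disjoint union of $Q$ and $W$. So $\cube(x-\sigma e_{j'},Q)$
consists of the points of $\cube(y',T)$ that extend this restriction. If the
restriction is not light, a fraction at least $\alpha/2\geq2^{-k-8}$ of these
points lie in $Y$. Since $2\cdot2^{-7}+0.02<0.04$, this proves (\ref{fail}).

Call a pair $(x,J')$, with $x\in X$ and $J'$ a piece, {\it good} if
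$\dens(Y;x-\sigma e_{j'},Q)\geq2^{-k-8}$ with probability at least $\frac12$ over
$j'\in J'$ and $Q$. By (\ref{fail}), the probability that $A$ holds and the
sampled pair is not good is at most $0.08$. So $A$ holds and the pair is good with
probability at least $0.42$. Fix a piece $J'$ for which this remains true
conditioned on $j\in J'$, and let $X'$ be the set of $x$ such that $(x,J')$ is
good.

It remains to bound the density of $X'$. Fix $j$, $R$ and a point $x_0$. For the
experiment to produce $x=x_0$, the point $y$ must lie in
$C=\cube(x_0-\sigma e_j,R)$. This has probability at most $2^k|C|/|G|$. Given such
a $y$ for which $A$ holds, $x_0$ is chosen with probability at most $2^k/|C|$. So
each point is produced with probability at most $2^{2k}/|G|$. Hence $X'$ has
density at least $0.42\cdot2^{-2k}\geq2^{-3k}$. Since also $k+8\leq3k$, the lemma
follows. $\Box$

\stmt{THEOREM 5.4} Let $\Sigma$ be tall and let $h\geq1$. For all sufficiently
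large $n$, every monotone circuit of depth at most $h$ for $L_n(f_\Sigma)$ has
size more than $2\cdot2^{n^{1/(60h^2)}}$.

\pf Put
\[ k_0=\lceil n^{1/(60h^2)}\rceil+1,\quad K=4^hk_0,\quad B=K^5,\quad
m=B^{h+1},\quad \ell=Bm^h+1. \]
Since $h^2+h+1\leq3h^2$, we have $\ell=O(n^{1/4})$ for fixed $h$. Let $r$ be least
such that the product $q$ of the first $r$ primes is at least $2\ell$. Then
$r=O(\log\ell)$, $z=O(\log^2\ell)$ and $q<2\ell z$. We take $n$ so large that
\[ k_0\geq\max\{z,4\cdot10^4\},\qquad \ell(q+1)+1\leq n. \]

{\it The words.} Choose $\ell$ widths, each at least $q$, with sum $n-\ell-1$. For
the $i$th width, let $\rho^i_0,\ldots,\rho^i_{q-1}$ be the rows given by tallness.
For $y_0,\ldots,y_{\ell+1}\in\{0,\ldots,q-1\}$, let $t(y_0,\ldots,y_{\ell+1})$ be
the track
\[ \langle y_0,y_1\rangle\ \rho^1_{y_1}\ \langle y_1,y_2\rangle\ \rho^2_{y_2}\
\cdots\ \rho^\ell_{y_\ell}\ \langle y_\ell,y_{\ell+1}\rangle. \]
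It has length $n$. We call the position of $\langle y_j,y_{j+1}\rangle$ joint
position $j$. We identify $\Z_q$ with $\{0,\ldots,q-1\}$.

For $a\in G$, let $yes(a)$ be the word of singletons given by $t(0,a,1)$. It is in
$L_\Sigma$. Let $Y_0$ be the set of $b\in G$ with no coordinate equal to $q-1$.
Its density is at least $1-\ell/q\geq\frac12$. For $b\in Y_0$, let $b+1$ be
obtained by adding $1$ to every coordinate. Take the position-wise union of the
lower track $t(0,b,0)$ and the upper track $t(1,b+1,1)$. Delete the upper symbol
from the first letter and the lower symbol from the last letter, and call the
result $no(b)$. This word is legal. By the colors, a track starting at its first
position must follow the lower track, and cannot enter the last position. So
$no(b)\notin L_\Sigma$.

For $1\leq j<\ell$, the track $t(0,b+e_j,1)$ equals the lower track before joint
position $j$, and the upper track after it. Also, the letter of $yes(a)$ at a given
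position $i$ depends on a fixed set of at most two coordinates of $a$. This gives
the following property.
\begin{quote}
$(**)$ If $i$ is not joint position $j$, and $a$ agrees with $b+e_j$ on the
coordinates on which position $i$ depends, then $yes(a)_i\subseteq no(b)_i$.
\end{quote}

{\it The descent.} Suppose that a monotone circuit of depth at most $h$ and size
at most $2^{k_0}$ computes $L_n(f_\Sigma)$. We walk from its output to an input.
After $s$ moves we have a gate and sets $X\subseteq G$, $Y\subseteq Y_0$ with the
following properties.
\begin{itemize}
\item The gate is true on $yes(a)$ for all $a\in X$, and false on $no(b)$ for all
$b\in Y$.
\item Either $Y$ approaches $X$ with parameters $(1,p,k,J)$, or $X$ approaches $Y$
with parameters $(-1,p,k,J)$. Here $k=4^sk_0$, and for some $0\leq s'\leq s$ we
have $p=B^{s'-h-1}$ and $|J|=Bm^{h-s'}$.
\end{itemize}
Initially $X=G$, $Y=Y_0$ and $J=\{1,\ldots,\ell-1\}$. Then $Y$ approaches $X$,
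since every cube is contained in $X$.

Suppose that the current gate is an AND gate, so that $s<h$. If we are in the case
where $X$ approaches $Y$, apply Lemma 5.3 with $p'=Bp$. Its conditions hold,
because $B\geq4\cdot10^4K^4$, $k\leq K$ and $B^{-h}\leq p'\leq B^{-1}$. This
replaces $Y$ by a subset and increases $s'$ by one. In either case, $Y$ now
approaches $X$ with third parameter $3k$. Every child of the gate is true on all
the words from $X$. Some child is false on the words from at least a fraction
$2^{-k_0}$ of $Y$. Move to this child, and restrict $Y$ accordingly. Since
$3k+k_0\leq4k$, the properties hold for $s+1$. An OR gate is treated in the same
way, exchanging $X$ with $Y$ and true with false.

After at most $h$ moves we reach an input, with $p\leq1/B$ and $|J|\geq B$. Both
sets are non-empty, so the input is not a constant. Let it be the variable
``$P\in w_i$''. Take any point of the approaching set, and choose $j$ and $R$ as in
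the definition. With probability at least
\[ \frac12-\frac1B-\frac{2r}{B}>0, \]
three things hold: the corresponding cube meets the other set, $i$ is not joint
position $j$, and $R$ has no digit from the coordinates on which position $i$
depends. We obtain $a\in X$ and $b\in Y$ that satisfy the hypothesis of $(**)$.
But $P\in yes(a)_i$ and $P\notin no(b)_i$, which is a contradiction. $\Box$

\medskip
Applying the theorem and Lemma 3.1 to the system $\Sigma_0$, we get the following.

\stmt{COROLLARY 5.5} The language $L_{\Sigma_0}$, over nine propositions, is
monotone and star-free, and has circuits of depth three and polynomial size. For
every fixed $h$ and all large $n$, its monotone circuits of depth $h$ have size
more than $2^{n^{1/(60h^2)}}$.

\section{Undecidability}
\label{und-sec}

A finite set $\tau$ of Wang tiles specifies which tiles may be placed to the right
of, and on top of, each tile. Berger \cite{Be66} proved that it is undecidable
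whether $\tau$ tiles the plane. By compactness, $\tau$ fails to tile the plane iff
it fails to tile some finite square.

\stmt{THEOREM 6.1} From a finite set $\tau$ of Wang tiles one can compute a TL
formula $f_\tau$, with $L(f_\tau)$ monotone, such that the following hold.
\begin{enumerate}
\item If $\tau$ does not tile the plane, then $f_\tau$ is equivalent to a positive
formula and has an exact rewriting.
\item Suppose that $\tau$ tiles the plane, and let $h\geq1$. For all sufficiently
large $n$, every monotone circuit of depth $h$ for $L_n(f_\tau)$ has size more than
$2^{n^{1/(60h^2)}}$. So does every min-max circuit of depth $h$ that differs from
$\sem(d,f_\tau)$ by less than $\frac14$ for all $d$ of length $n$.
\end{enumerate}

\pf We define a track system $\Sigma$ and let $f_\tau=f_\Sigma$. Its symbols are
the nine joints and the {\it tile symbols} $(t,x,c)$, where $t\in\tau$,
$x\in\{{\sf l},{\sf m},{\sf r}\}$ is a mark, and $c\in\Z_3$. Both colors of
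$(t,x,c)$ are $c$. A pair $(s,s')$ is in $H$ iff $out(s)=in(s')$ and one of the
following holds.
\begin{itemize}
\item Both are tile symbols, the second tile may be placed to the right of the
first, and the marks read {\sf ll}, {\sf lm}, {\sf mr} or {\sf rr}.
\item $s$ is a joint, and $s'$ is a tile symbol marked {\sf l} or {\sf m}.
\item $s$ is a tile symbol marked {\sf m} or {\sf r}, and $s'$ is a joint.
\end{itemize}
The relation $V$ relates joints as in section \ref{track-sec}. It relates
$(t,x,c)$ to $(t',x',c+1)$ when $t'$ may be placed on top of $t$ and $xx'$ is
{\sf ll}, {\sf ml}, {\sf rm} or {\sf rr}. It contains no other pairs.

Suppose that $\tau$ does not tile the $N\times N$ square. We show that there is no
$2N\times2N$ patch. In such a patch, each column consists only of joints or only of
tile symbols. If there is at most one column of joints, then there are $N$
consecutive columns of tile symbols. Otherwise consider two successive columns of
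joints. Between them, the marks of each row spell a word of
${\sf l}^*{\sf m}\,{\sf r}^*$. The mark below an {\sf m} can only be {\sf r}, so
the {\sf m} moves strictly to the right from each row to the next. Hence there are
at least $2N$ columns between the two. In both cases we get a tiling of the
$N\times N$ square, a contradiction. Thus $\Sigma$ is bounded, and part 1 follows
from Theorem 4.2.

Suppose that $\tau$ tiles the plane, with tile $t_{i,y}$ in column $i$ and row
$y$. Let $q'\geq q$. For $0\leq y<q$ and $0\leq i<q'$, let symbol $i$ of $\rho_y$
be $(t_{i,y},x,y\bmod3)$, where $x$ is {\sf l}, {\sf m} or {\sf r} according as
$i<y$, $i=y$ or $i>y$. These rows form a patch. Each of them starts with {\sf l} or
{\sf m}, and ends with {\sf m} or {\sf r}. Thus $\Sigma$ is tall, and part 2
follows from Theorem 5.4 and Lemma 2.1. $\Box$

\stmt{COROLLARY 6.2} Let ${\cal C}$ be any class of functions on database sequences
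that contains $\syn(\cdot,g)$ for every TL formula $g$. Assume that each member of
${\cal C}$ has min-max circuits of bounded depth and size $2^{n^{o(1)}}$. Then it
is undecidable, given $f$, whether $\sem(\cdot,f)\in{\cal C}$. It is also
undecidable whether some member of ${\cal C}$ differs from $\sem(\cdot,f)$ by less
than $\frac14$ everywhere.

\pf For $f=f_\tau$, each of the two properties holds iff $\tau$ does not tile the
plane. $\Box$

\medskip
The corollary applies to TL itself, and to its extensions by past and metric
operators with the min-max semantics in discrete time. It also applies to first
order logic with the quantifiers read as $\min$ and $\max$, and with the order and
any further relations on positions.

\stmt{COROLLARY 6.3} Given a finite automaton over an alphabet $2^{\cal P}$, it is
undecidable whether its language has monotone circuits of bounded depth and
polynomial size. This remains so when the language is promised to be monotone and
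star-free.

\pf At each length, a positive formula unfolds into a monotone circuit of bounded
depth and size $O(n^2)$, in which $\Last$ is a constant at every position. Apply
Theorem 6.1 to an automaton for $L(f_\tau)$. $\Box$

\medskip
Finally, a proposed rewriting can be checked, but it may have to be very long.

\stmt{COROLLARY 6.4} It is decidable whether a TL formula $g$ is an exact rewriting
of $f$. For the formulas $f$ that have an exact rewriting, the length of the
shortest one is not bounded by any computable function of the length of $f$.

\pf For $0\leq\theta<1$, let $d^\theta$ be the sequence whose $i$th element is the
set of literals of cost at most $\theta$ at $i$. The sequences that arise for
$\theta<\frac12$ are those having, at every position, at most one literal of each
proposition. Those that arise for $\theta\geq\frac12$ are the ones having at least
one. So the sequences $d^\theta$ form a regular set.

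Push the negations of $g$ to the atomic propositions, using the dual temporal
operators. Then $\syn(d,g)\leq\theta$ iff $d^\theta$ satisfies the resulting
formula, with the literals read as independent propositions. Also,
$\sem(d,f)\leq\theta$ iff $d^\theta$ contains an implicant. An automaton for this
condition is obtained from one for $L(f)$ by projections and complementations. The
formula $g$ is an exact rewriting iff these two regular conditions agree on the
regular set above, which is decidable.

With a computable bound on the length, we could try all candidates $g$. This
contradicts Corollary 6.2. $\Box$

\section{Related Work}
\label{rel-sec}

The distances are those of \cite{Si05}. That paper shows that the syntactic
distance is at most $\sem_1$ for the infinite norm, when negations are applied only
to atomic propositions. It also shows that the two coincide for regular
expressions. Fainekos and Pappas \cite{FP09} proved the corresponding inequality
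for metric temporal logic over signals. The min-max semantics is widely used in
monitoring and control; see \cite{DM10}, and \cite{BMS26} for a recent example.
Automata for computing the semantic value are studied in \cite{JBGN18}.

Godefroid and Huth \cite{GH05} studied the three valued form of exact rewriting,
under the name of semantic minimization, and showed that it need not exist within a
given temporal logic. For circuits, the analogous notion is freedom from hazards.
Lemma 2.1 adapts the connection between hazard-free and monotone circuits found by
Ikenmeyer et al.\ \cite{IKL19}.

Kuperberg \cite{Ku23} gave a monotone star-free language that is not definable in
positive first order logic with order. He also proved that this definability is
undecidable, by a reduction from the mortality of Turing machines. Iosti, Kuperberg
and Moreau \cite{IKM25} showed that this logic is equivalent to positive temporal
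logic. The case of Corollary 6.2 in which the target is TL itself can be derived
from these results by the argument of Lemma 2.1. The superimposed symbols, the
three cyclically ordered colors, and the use of bounded heights to obtain a
positive formula all come from \cite{Ku23}. Our joints allow the heights to be
chosen independently in every block, which is what the circuit lower bound needs.
Lemma 4.1 is related to the fact that reachability in grids of constant width is in
$AC^0$ \cite{BLMS98}.

The separation of \cite{Ok82,AG87} was made exponential by Chen, Oliveira and
Servedio \cite{COS17}, even for circuits with majority gates. Their function adds a
growing number of integers. Cavalar and Oliveira \cite{CO23} obtained separations
against monotone circuits of polylogarithmic depth. We do not know of an earlier
separation by a regular language, or of an earlier proof of Corollary 6.3.

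The method of section \ref{low-sec} is the top-down method of H{\aa}stad, Jukna and
Pudl\'ak \cite{HJP95}, as developed by Meir and Wigderson \cite{MW19} and by
G\"o\"os, Riazanov, Sofronova and Sokolov \cite{GRSS23}. The last of these
introduced mirror sets and a shattering lemma for depth four. To our recollection,
Korten \cite{Ko26} extended this to parity at every depth, by a mirror step on
randomly resampled subcubes. We claim no novelty for that scheme, or for Lemma 5.1,
and we have proved everything that we use from it. The additions here are the
moving step $e_j$, Lemma 5.2 which allows it to move, and the representation of
unbounded heights by small residues.

\section{Conclusions and Discussion}
\label{conc-sec}

Some temporal queries have a semantic distance that is the syntactic distance of
another TL formula. For others, it cannot be approximated by min-max expressions of
bounded depth and subexponential size. We have shown that no algorithm separates
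the two cases. This holds already for monotone queries, and it carries over to the
monotone circuit complexity of regular languages.

The restriction to bounded depth is necessary. The implicants of a formula form a
regular language, so its semantic distance is an entry of a product of $n$ matrices
of fixed dimension over $(\min,\max)$. It therefore has min-max circuits of linear
size and logarithmic depth. It also has circuits of depth $O(h)$ and size
$2^{O(n^{1/h})}$. We do not know whether the exponent $\Omega(1/h^2)$ of Theorem 5.4
can be improved to $\Omega(1/h)$.

The results concern finite sequences, the infinite norm, and the operations $\min$,
$\max$ and $1-x$. In the undecidability results, the set of atomic propositions is
part of the input. We have not treated the averaging norms $F_k$ of \cite{Si05}, or
targets that may add or compare similarity values.

\begin{thebibliography}{BCST92}

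\bibitem[AG87]{AG87} M. Ajtai and Y. Gurevich. Monotone versus positive.
{\it J. ACM} 34, 1987.

\bibitem[BCST92]{BCST92} D. A. M. Barrington, K. Compton, H. Straubing and
D. Th\'erien. Regular languages in $NC^1$. {\it J. Comput. System Sci.} 44, 1992.

\bibitem[Be66]{Be66} R. Berger. The undecidability of the domino problem.
{\it Memoirs Amer. Math. Soc.} 66, 1966.

\bibitem[BLMS98]{BLMS98} D. A. M. Barrington, C.-J. Lu, P. B. Miltersen and
S. Skyum. Searching constant width mazes captures the $AC^0$ hierarchy.
{\it STACS}, 1998.

\bibitem[BMS26]{BMS26} A. Bahari Kordabad, M. H. Mamduhi and S. Soudjani.
Integer-free control synthesis for signal temporal logic via ranked implicants.
arXiv:2610.20969, 2026.

\bibitem[CO23]{CO23} B. P. Cavalar and I. C. Oliveira. Constant-depth circuits vs.\
monotone circuits. {\it CCC}, 2023.

\bibitem[COS17]{COS17} X. Chen, I. C. Oliveira and R. A. Servedio. Addition is
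exponentially harder than counting for shallow monotone circuits. {\it STOC}, 2017.

\bibitem[DM10]{DM10} A. Donz\'e and O. Maler. Robust satisfaction of temporal logic
over real-valued signals. {\it FORMATS}, 2010.

\bibitem[FP09]{FP09} G. E. Fainekos and G. J. Pappas. Robustness of temporal logic
specifications for continuous-time signals. {\it Theoret. Comput. Sci.} 410, 2009.

\bibitem[GH05]{GH05} P. Godefroid and M. Huth. Model checking vs.\ generalized model
checking: semantic minimizations for temporal logics. {\it LICS}, 2005.

\bibitem[GRSS23]{GRSS23} M. G\"o\"os, A. Riazanov, A. Sofronova and D. Sokolov.
Top-down lower bounds for depth-four circuits. {\it FOCS}, 2023.

\bibitem[HJP95]{HJP95} J. H{\aa}stad, S. Jukna and P. Pudl\'ak. Top-down lower bounds
for depth-three circuits. {\it Comput. Complexity} 5, 1995.

\bibitem[IKL19]{IKL19} C. Ikenmeyer, B. Komarath, C. Lenzen, V. Lysikov, A. Mokhov and
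K. Sreenivasaiah. On the complexity of hazard-free circuits. {\it J. ACM} 66, 2019.

\bibitem[IKM25]{IKM25} S. Iosti, D. Kuperberg and Q. Moreau. Positive and monotone
fragments of FO and LTL. {\it ICALP}, 2025.

\bibitem[JBGN18]{JBGN18} S. Jak\v{s}i\'c, E. Bartocci, R. Grosu and
D. Ni\v{c}kovi\'c. An algebraic framework for runtime verification.
{\it IEEE Trans. CAD} 37, 2018.

\bibitem[Ko26]{Ko26} O. Korten. Top-down lower bounds for all depths. Preprint, 2026
(cited from memory).

\bibitem[Ku23]{Ku23} D. Kuperberg. Positive first-order logic on words and graphs.
{\it Log. Methods Comput. Sci.} 19(3), 2023. Preliminary version in {\it LICS}, 2021.

\bibitem[MW19]{MW19} O. Meir and A. Wigderson. Prediction from partial information and
hindsight, with application to circuit lower bounds. {\it Comput. Complexity} 28, 2019.

\bibitem[OD14]{OD14} R. O'Donnell. {\it Analysis of Boolean Functions}. Cambridge
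University Press, 2014.

\bibitem[Ok82]{Ok82} E. A. Okol'nishnikova. On the influence of negations on the
complexity of a realization of monotone Boolean functions by formulas of bounded depth
(in Russian). {\it Metody Diskret. Analiz.} 38, 1982.

\bibitem[Si05]{Si05} A. P. Sistla. Formal languages and algorithms for similarity based
retrieval from sequence databases. arXiv, January 2005. Preliminary version in
{\it FSTTCS}, 2002.

\end{thebibliography}
\end{document}
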